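# Arrow's Deductible Theorem for Durable Goods with Proportional Transaction Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve an infinite-horizon investment, consumption and insurance problem in an incomplete jump-diffusion market, where a divisible durable good trades at a bid–ask spread and suffers insurable losses of random size. Utility is Cobb–Douglas CRRA with risk aversion $\gamma\neq1$. Assuming well-posedness and a non-zero adjusted equity premium, we prove that the value function is $C^2$ and construct the unique optimal strategy. At the margin, an insured loss is compensated at replacement cost above the owner's rebuilding threshold, and at less below it. When all loss sizes are possible and the premium is loaded, Arrow's straight deductible is never optimal for an owner with negative financial wealth, however small the spread. In contrast, it is exactly optimal at all times for small spreads if the frictionless durable share of wealth is below one. The loading needed for this is asymptotically an explicit multiple of the cube root of the spread. Finally, the indemnity is nondecreasing in the loss when $\gamma>1$, under an explicit bound on stock crashes. For every $\gamma<1$, with a wide spread and a nearly fair premium, there are states in which a loss is insured and a larger one is not.

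## 1. Introduction

A damaged house has no single price. Rebuilding it costs more than selling it would have raised, and the owner may prefer to live with the damage. Property insurance reflects this, since policies commonly pay full replacement cost only if the owner rebuilds. The classical theory treats a loss as a sum of money and cannot make this distinction. In that theory, full coverage is optimal at a fair premium (Mossin, 1968) and a straight deductible is optimal at a loaded one (Arrow, 1971). Moore and Young (2006) obtain the deductible in continuous time.

Durable goods with transaction costs have mostly been studied without insurance. Grossman and Laroque (1990), Damgaard et al. (2003) and de Matos and Silva (2014) charge a fee on the whole stock at each trade. Cuoco and Liu (2000) charge a fee on the quantity traded. Suzuki (2008) studies deductibles for a durable good.

Arandjelović et al. (2019) combine perishable and durable consumption, unspanned durable price risk, stock crashes and insurable losses. They solve the frictionless problem, in which coverage equals the loss minus a fixed fraction of wealth, truncated at zero. They leave proportional transaction costs open and expect numerical methods to be needed. The first version of their paper treats a fee on the whole stock numerically. We solve their model analytically for a fee on the quantity traded. We also make the loss size random, so that the form of the contract becomes part of the decision.

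Arrow (1974) showed that, with state-dependent utility, an optimal contract caps marginal utility. Cook and Graham (1977) and Huang and Tzeng (2006) develop static theories for irreplaceable goods, in which the effect of a loss on marginal utility is assumed. Garratt and Marshall (1996) study the option to convert damaged property, and Chetty and Szeidl (2007) study risk attitudes under consumption commitments. Our first-order condition is Arrow's. The new work is to determine the state dependence, which here comes from a singular control problem with no closed form.

The regularity theory that we know of does not cover this problem. Shreve and Soner (1994), Hobson et al. (2019) and Choi (2020) treat diffusions. Framstad et al. (2001) and De Vallière et al. (2016) give viscosity characterisations with jumps. Chen and Qian (2026) prove classical regularity for local, uniformly elliptic equations with uncontrolled diffusion. Here the diffusion is controlled and can degenerate, and the agent also controls the jumps. Our route from concavity to smoothness follows Shreve and Soner.

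Our contributions, all under Assumption 1 below, are the following.

1. For every spread and loss distribution, we obtain a classical solution and a unique optimal strategy. The optimal contract is explicit outside one interval of losses and never makes a loss beneficial (Theorems 3.1–3.3).
2. For loss distributions of full support, we give a necessary and sufficient condition for a straight deductible. At a loaded premium it always fails for an owner in net debt (Theorem 3.4).
3. For $\gamma>1$ and under the crash bound (3.7), the contract satisfies the monotonicity restrictions usually imposed to rule out moral hazard (Huberman et al., 1983). For every $\gamma<1$ it can violate them (Theorem 3.5).
4. If the frictionless owner has positive financial wealth, Arrow's theorem survives small spreads exactly at any fixed positive loading. We find the critical loading, including its constant (Theorem 3.6). The cube-root scale is familiar from Janeček and Shreve (2004).

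Section 2 defines the model and Section 3 states the results. Section 4 gives a numerical illustration, and Section 5 concludes. The proofs are in the appendices.

## 2. The model

We work on the canonical space, with the augmented filtration, of four independent sources of risk. These are Brownian motions $B_1,B_2$, a Poisson process $N_1$ of rate $\lambda_1>0$, and a Poisson random measure $N_2(dt,d\ell)$ of intensity $\lambda_2\,dt\,F(d\ell)$. Here $\lambda_2>0$, and $F$ is the law on $(0,1]$ of the fraction of the durable good destroyed by an insurable event.

The interest rate is $r$. The stock price and the durable price satisfy
$$\frac{dS}{S_-}=\mu_S\,dt+\sigma_S\,dB_1-\eta(dN_1-\lambda_1dt),\qquad \frac{dP}{P}=\mu_P\,dt+\sigma_1dB_1+\sigma_2dB_2,$$
with $\sigma_S>0$, $\sigma_2\ne0$ and $0\le\eta<1$. Put $\sigma_P^2=\sigma_1^2+\sigma_2^2$.

A unit of the durable good is bought at the *replacement cost* $aP$ and sold at the *resale value* $bP$, where $0<b\le1\le a$ and $b<a$.

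The agent chooses perishable consumption $c\ge0$, a stock position $\pi$, an indemnity schedule $q(t,\ell)\ge0$, and cumulative purchases $L$ and sales $M$. The premium has loading factor $\varphi\ge1$, and $\delta$ is the depreciation rate. Financial wealth $W$ and the durable stock $K$ follow
$$
\begin{aligned}
dW={}&\Big(rW+(\mu_S-r+\eta\lambda_1)\pi-c-\varphi\lambda_2\!\int q\,dF\Big)dt+\sigma_S\pi\,dB_1-\eta\pi\,dN_1\\
&+\int q(t,\ell)N_2(dt,d\ell)-aP\,dL+bP\,dM,\\
dK={}&-\delta K\,dt-K_-\!\int\ell\,N_2(dt,d\ell)+dL-dM .
\end{aligned}\tag{2.1}
$$
A trade at the time of a Poisson event takes place after the event. The state is $X=(W,PK)$, and the solvency region is
$$\mathcal S=\{(w,h):h\ge0,\ w+bh>0\}.$$

A strategy is *admissible* if:

- $c,\pi,q$ are predictable, and $c+\pi^2+\int q\,dF$ is locally integrable in time;
- $L,M$ are adapted, nondecreasing and right-continuous, and vanish at $0-$;
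- $X(t),X(t-)\in\mathcal S$ for all $t$.

Fix $\beta\in(0,1)$ and $\gamma>0$ with $\gamma\ne1$, and set
$$\psi(x)=\frac{x^{1-\gamma}}{1-\gamma},\qquad u(c,k)=\psi(c^\beta k^{1-\beta}),\qquad \kappa=(1-\beta)(1-\gamma).$$
For $P(0)=1$ and $X(0-)=x$, the value function is
$$U(x)=\sup\mathbb E\int_0^\infty e^{-\rho t}u(c,K)\,dt=\sup\mathbb E\int_0^\infty\Theta\,u(c,PK)\,dt,\qquad \Theta(t)=e^{-\rho t}P(t)^{-\kappa}.$$
By scaling, the value for $P(0)=p$ is $p^{-\kappa}U(x)$. We use the constants
$$
\begin{gathered}
m=\mu_S-r+\eta\lambda_1-\kappa\sigma_S\sigma_1,\qquad \mu_h=\mu_P-\delta-\kappa\sigma_P^2,\\
\bar\rho=\rho+\lambda_1+\lambda_2+\kappa\mu_P-\tfrac12\kappa(\kappa+1)\sigma_P^2 .
\end{gathered}
$$

The frictionless problem is governed by the following function of the durable share $\alpha$ and a constant $A>0$:
$$
\begin{aligned}
H(\alpha;A)=\sup_{c,\pi,q}\Big\{&\frac{u(c,\alpha)}A-c+r(1-\alpha)+\mu_h\alpha+m\pi-\frac\gamma2\big[(\sigma_S\pi+\sigma_1\alpha)^2+\sigma_2^2\alpha^2\big]\\
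&+\lambda_1\psi(1-\eta\pi)+\lambda_2\!\int\big[\psi(1-\ell\alpha+q(\ell))-\varphi q(\ell)\big]F(d\ell)\Big\}-\frac{\bar\rho}{1-\gamma}.
\end{aligned}\tag{2.2}
$$
When $F$ is a point mass, this is the HJB function of Arandjelović et al. (2019), normalised and maximised over the other controls.

**Assumption 1** (in force throughout).

- (A1) There is $\alpha_v>0$ with $\max_{\alpha>0}H(\alpha;\alpha_v)=0$.
- (A2) $U(1,0)>-\infty$.
- (A3) $\mu_S-r\ne(\kappa+\gamma)\sigma_S\sigma_1$.

We write $\alpha_k$ for the maximiser in (A1), and $\alpha_c,\alpha_\pi$ for the corresponding $c,\pi$. These are the frictionless shares.

Conditions (A1) and (A2) express well-posedness. Both hold for large $\rho$ (see Appendix A), and (A2) is automatic for $\gamma<1$. Condition (A3) excludes one value of $\mu_S$.

## 3. Solution and optimal insurance contract

### 3.1. Solution of the HJB equation

For $x=(w,h)\in\mathcal S$, define
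$$
\begin{aligned}
\mathcal H[\Psi,\Phi](x)=\sup_{c,\pi,q}\Big\{&u(c,h)-\bar\rho\,\Phi(x)+\Big(rw+m\pi-c-\varphi\lambda_2\!\int q\,dF\Big)\Psi_w+\mu_hh\Psi_h\\
&+\tfrac12\sigma_S^2\pi^2\Psi_{ww}+\sigma_S\sigma_1\pi h\Psi_{wh}+\tfrac12\sigma_P^2h^2\Psi_{hh}\\
&+\lambda_1\Phi(w-\eta\pi,h)+\lambda_2\!\int\Phi\big(w+q(\ell),(1-\ell)h\big)F(d\ell)\Big\}.
\end{aligned}\tag{3.1}
$$
The jump destinations must lie in the domain of $\Phi$. When $\Phi=\Psi$, Itô's formula shows that $\Theta$ times the expression in braces is the drift of $\Theta\Psi(X)+\int\Theta u\,dt$ between trades.

The functions $\Psi_{A,s}(w,h)=As^{-\kappa}\psi(w+sh)$ correspond to frictionless trading at the price $sP$. Substitution gives
$$\mathcal H[\Psi_{A,s},\Psi_{A,s}](w,h)=As^{-\kappa}(w+sh)^{1-\gamma}H\Big(\frac{sh}{w+sh};A\Big).\tag{3.2}$$

Write $z=w/h$ and $v(z)=U(z,1)$. The first lemma shows that $U$ is an envelope of these functions.

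**Lemma 1.** *The function $U$ is finite, continuous, concave and homogeneous of degree $1-\gamma$. For some $C\ge1$,*
$$\psi\big((w+bh)/C\big)\le U(w,h)\le\psi\big(C(w+bh)\big).\tag{3.3}$$
*If $\gamma<1$, then $U\le\Psi_{\alpha_v,s}$ for all $s\in[b,a]$.*

*For either range of $\gamma$, let $y$ be a supergradient of $v$ at $z$, and put $s=(1-\gamma)v(z)/y-z$. Then $s\in[b,a]$, and $U\le\Psi_{A,s}$ with equality at $(z,1)$, for some $A$ in a fixed compact subset of $(0,\infty)$.*

**Lemma 2.** *Let $\Psi$ be $C^2$ near $x_0=(w_0,h_0)\in\mathcal S$, with $\Psi=U$, $\Psi_w>0$ and $\Psi_{ww}<0$ at $x_0$.*

1. *If $h_0>0$ and $\Psi\le U$ near $x_0$, then $\mathcal H[\Psi,U](x_0)\le0$.*
2. *If $\Psi\ge U$ on $\mathcal S$ near $x_0$ and $b\Psi_w<\Psi_h<a\Psi_w$ at $x_0$, then $\mathcal H[\Psi,U](x_0)\ge0$.*

**Theorem 3.1.** *The value function belongs to $C^2(\mathcal S)$, with $U_w>0>U_{ww}$. There are $-b<z_-<z_+<\infty$ and $C_a,C_b>0$ such that*
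$$U=C_b\,\psi(w+bh)\ \text{ for }w\le z_-h,\qquad U=C_a\,\psi(w+ah)\ \text{ for }w\ge z_+h.\tag{3.4}$$
*The shadow price $s(z)=U_h/U_w$ is nondecreasing, and $b<s<a$ exactly on $(z_-,z_+)$. Moreover $\mathcal H[U,U]\le0$ for $h>0$. On the band $[z_-,z_+]$ equality holds and $v$ is $C^3$.*

### 3.2. Verification theorem

By Theorem 3.1, the equation $U_w(\omega,h)=y$ defines a $C^1$ function $\omega(y,h)$ on $(0,\infty)\times[0,\infty)$.

**Theorem 3.2.** *From every initial state there is an optimal strategy, unique up to null sets. It makes the smallest trades that keep $W/(PK)$ in $[z_-,z_+]$, and it uses the maximisers in $\mathcal H[U,U]$ as feedback controls. In particular, the contract held in state $(w,h)$ is*
$$Q(\ell)=\Big(\omega\big(\varphi\,U_w(w,h),(1-\ell)h\big)-w\Big)^+,\qquad 0\le\ell\le1.\tag{3.5}$$

### 3.3. The optimal contract

Fix a state $(w,h)$ with $z\in[z_-,z_+]$, and call a loss $\ell$ *insured* if $Q(\ell)>0$. With $y=U_w(w,h)$, define
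$$\ell_\pm=1-\Big(\frac{v'(z_\pm)}{\varphi v'(z)}\Big)^{1/\gamma},\qquad D_j=w+jh-\Big(\frac{C_j}{\varphi y}\Big)^{1/\gamma}\quad(j=a,b).$$
Then $\ell_-<\ell_+$ and $0\le\ell_+<1$. The number $\ell_-$ may be negative.

**Theorem 3.3.**

1. *For $\ell\ge\ell_+$, $Q(\ell)=(ah\ell-D_a)^+$. After an insured loss $\ell>\ell_+$ the agent buys at once.*
2. *For $\ell\le\ell_-$, $Q(\ell)=(bh\ell-D_b)^+$. After an insured loss $\ell<\ell_-$ she sells at once.*
3. *After an insured loss $\ell\in(\ell_-,\ell_+)$ she makes no immediate trade, and $Q'(\ell)\le h\,s(\zeta)<ah$, where $\zeta$ is the ratio $w/h$ after settlement.*
4. *The value after settlement, $U(w+Q(\ell),(1-\ell)h)$, is nonincreasing in $\ell$. Unless $\varphi=1$ and $z=z_+$, we have $Q(\ell)<ah\ell$ for every $\ell>0$.*

Thus full replacement coverage is not bought inside the band, even at a fair premium.

Call $Q$ a *straight deductible* if $Q(\ell)=(a'h\ell-D)^+$ for $F$-almost every $\ell$, for some valuation $a'>0$ and some $D\ge0$. This includes the zero contract. Put
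$$g(z)=z^\gamma v'(z)=U_w(1,1/z),\qquad z>0 .$$

**Theorem 3.4.** *Suppose that $F$ has support $[0,1]$.*

1. *If $w<0$, then $Q$ is not a straight deductible, except when $\varphi=1$ and $z=z_+$.*
2. *If $w=0$, then $Q$ is a straight deductible if and only if $z_+=0$.*
3. *If $w>0$, then $Q$ is a straight deductible if and only if*
$$\max_{z\le z'\le z_+}g(z')\le\varphi\,g(z).\tag{3.6}$$

*Whenever $Q$ is a straight deductible, it equals $(ah\ell-D_a)^+$.*

The reason is leverage. A loss equal to the deductible leaves financial wealth unchanged and shrinks the house. This moves a saver towards buying, but it moves a debtor towards selling. The debtor's smallest claims therefore never finance rebuilding, while her largest claims always do.

The next theorem asks whether a larger loss receives a larger payment.

**Theorem 3.5.**

1. *Let $\gamma>1$, and suppose that*
$$\eta\,m\le\gamma\sigma_S^2,\tag{3.7}$$
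*which holds in particular without crashes. Then $U_w$ is strictly decreasing in $h$. In every state of the band, $Q$ is strictly increasing where it is positive, and*
$$0\le Q(\ell')-Q(\ell)\le ah(\ell'-\ell)\qquad\text{for }\ell<\ell'.$$
2. *Let $\gamma<1$, and let (A1) hold at $\varphi=1$. If $a/b$ is large enough, then for all $\varphi$ close enough to $1$ there are a state inside the band and losses $\ell<\ell'$ with $Q(\ell)>0=Q(\ell')$. Both relations persist in neighbourhoods of $\ell$ and $\ell'$.*

### 3.4. Small spreads

Write $\theta=a-b$.

**Theorem 3.6.** *Let $F$ have support $[0,1]$, and suppose that Assumption 1 holds for all $(a,b,\varphi)$ near $(1,1,\varphi_0)$. Let $\alpha_c,\alpha_\pi,\alpha_k$ be the frictionless shares at $\varphi_0$. Then $z_\pm\to1/\alpha_k-1$ as $(a,b,\varphi)\to(1,1,\varphi_0)$. Sufficiently near this limit, the following hold.*

1. *If $\varphi_0>1$ and $\alpha_k<1$, the optimal contract is a straight deductible in every state of the band.*
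2. *If $\varphi_0>1$ and $\alpha_k>1$, it is a straight deductible in no state of the band.*
3. *Let $\varphi_0=1$ and $\alpha_k<1$, fix $\varepsilon>0$, and set*
$$\chi=\frac{\gamma}{1-\alpha_k}\Big(\frac{6\sigma_\alpha^2}{\Lambda}\Big)^{1/3},$$
*where*
$$
\begin{aligned}
\sigma_\alpha^2&=\alpha_k^2\Big[\sigma_2^2(1-\alpha_k)^2+\big(\sigma_S\alpha_\pi-\sigma_1(1-\alpha_k)\big)^2\Big],\\
\Lambda&=\gamma\Big[\frac{(1-\beta)\alpha_c}{\beta(\kappa+\gamma)\alpha_k^2}+\sigma_P^2-\frac{\sigma_S^2\sigma_1^2}{\sigma_S^2+\lambda_1\eta^2(1-\eta\alpha_\pi)^{-\gamma-1}}\Big].
\end{aligned}
$$
*If $\varphi-1\ge(\chi+\varepsilon)\theta^{1/3}$, the contract is a straight deductible in every state of the band. If $\varphi-1\le(\chi-\varepsilon)\theta^{1/3}$, it fails to be one on an interval of states starting at $z_-$. The neighbourhood of the limit may depend on $\varepsilon$.*

## 4. Numerical illustration

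We evaluate $\chi$ for the baseline of Arandjelović et al. (2019), replacing their fixed loss of one half by a uniform $F$ with the same mean. The parameters are:

- preferences and interest rate: $\gamma=0.5$, $\beta=0.75$, $\rho=r=0.03$;
- stock: $\mu_S=0.05$, $\sigma_S=0.2$, $\lambda_1=1$, $\eta=0.05$;
- durable good: $\mu_P=0.08$, $\sigma_1=0.1$, $\sigma_2=0.2$, $\delta=0.005$, $\lambda_2=0.05$.

Solving (A1) at $\varphi=1$ gives the following approximate values.

| $\alpha_c$ | $\alpha_\pi$ | $\alpha_k$ | $\sigma_\alpha^2$ | $\Lambda$ | $\chi$ |
|---|---|---|---|---|---|
| 0.022 | 0.47 | 0.76 | 0.0041 | 0.031 | 1.9 |

To leading order, the critical loading is 9% for a spread of one basis point and 19% for ten basis points. These figures come from the asymptotic formula and carry no error bound. They suggest that realistic spreads make a straight deductible suboptimal in some states even for owners without net debt.

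With the same market parameters and $\beta$, condition (3.7) reads $0.0035+0.00025(\gamma-1)\le0.04\gamma$. It therefore holds for all $\gamma>1$.

## 5. Conclusion

When a durable good trades at a spread, the value at which a loss should be insured depends on what the owner will do after it. Under our assumptions, with a loaded premium and all loss sizes possible, the frictionless balance sheet decides whether Arrow's theorem survives a small spread. It survives exactly if the durable good is worth less than total wealth, and it fails at all times if the good is worth more.

We have not treated logarithmic utility, the value of $\mu_S$ excluded by (A3), or fees charged on the whole stock. We also leave open whether (3.7) can be dropped from Theorem 3.5.

## Appendix A. Proofs of Lemmas 1–2 and Theorems 3.1–3.2

**Properties of $H$.** Maximising over $c$ in (2.2) gives
$$H(\alpha;A)=\frac{\kappa+\gamma}{\beta(1-\gamma)}\Big(\frac{\beta\alpha^\kappa}{A}\Big)^{1/(\kappa+\gamma)}+R(\alpha),\tag{A.1}$$
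where $\kappa+\gamma>0$. The function $R$ is continuous and strictly concave on $[0,\infty)$. It is nonincreasing in $\varphi$, and $R(0)$ does not depend on $\varphi$. From $\psi(x)\le\psi(1)+x-1$ and $\varphi\ge1$ we get
$$R(\alpha)\le C(1+\alpha)-\tfrac12\gamma\sigma_2^2\alpha^2 .$$
So $H$ is strictly concave in $\alpha$, and its maximum over $\alpha$ is continuous and strictly monotone in $A$. In particular, $\alpha_v$ and $\alpha_k$ are unique.

If $\gamma>1$, then $H(0;A)=-\infty$. If $\gamma<1$, then $H(0;A)=H(0;\alpha_v)<0$. Consequently,
$$\{\alpha\ge0:H(\alpha;A)\ge0\}\text{ lies in a compact subset of }(0,\infty),\tag{A.2}$$
uniformly for $\varphi\ge1$ and for $A$ in compact subsets of $(0,\infty)$.

For large $\rho$, letting $A\to0$ and $A\to\infty$ in (A.1) shows that the maximum changes sign, which gives (A1). For (A2), take $c=W$ and $\pi=q=0$, and spend half of $W$ on the durable good at time $0$ and after each loss. Then $\mathbb E|u(c(t),K(t))|\le Ce^{Ct}$ with $C$ independent of $\rho$.

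**Proof of Lemma 1.** Concavity and homogeneity follow from the linearity of (2.1). Also, $U$ is nondecreasing in each variable and cannot be raised by a trade. Hence
$$U(w+bh,0)\le U(w,h)\le U(w+ah,0).\tag{A.3}$$
This gives the lower bound in (3.3), because $U(1,0)>0$ if $\gamma<1$ and $U(1,0)>-\infty$ if $\gamma>1$.

Let $\gamma<1$ and $s\in[b,a]$. Trades do not raise $w+sh$. By (3.2) and (A1), the process $\Theta\Psi_{\alpha_v,s}(X)+\int\Theta u\,dt$ is a nonnegative local supermartingale. Thus $U\le\Psi_{\alpha_v,s}$, and $s=b$ gives the upper bound in (3.3).

Let $\gamma>1$. Apply the same argument with risk aversion $1/2$, $A=1$, and a discount rate so large that $H(\cdot\,;1)\le0$. For every admissible strategy this gives
$$\mathbb E\int_0^1(c^\beta K^{1-\beta})^{1/2}dt\le C(w+bh)^{1/2}.$$
Jensen's inequality for the convex decreasing function $x^{2(1-\gamma)}$ now yields the upper bound. Continuity follows from concavity for $h>0$, and from (A.3) at $h=0$.

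The function $\psi^{-1}(U)$ is positive, quasi-concave and homogeneous of degree one, so it is concave. Put $f=\psi^{-1}(v)$. By (3.3), each supergradient $e=f(z)^\gamma y$ of $f$ lies in $[1/C,C]$. The supporting line at $z$ is $z'\mapsto e(z'+s)$, with $s$ as in the statement.

This line is nonnegative at $-b$, so $s\ge b$. Buying shows that $f(z')\ge f(z)(z'+a)/(z+a)$ for $z'>z$, so $s\le a$. Homogeneity gives $U\le\Psi_{A,s}$ with $A=e^{1-\gamma}s^\kappa$. ∎

The proof also shows that $U$ is strictly concave in $w$, with one-sided $w$-derivatives comparable to $(w+bh)^{-\gamma}$. So, where $\Psi_w>0>\Psi_{ww}$, the maximisers $\pi,q$ in $\mathcal H[\Psi,U]$ exist and are unique. They are locally bounded, and their jump destinations stay locally in compact subsets of $\mathcal S$, uniformly in $\ell$. Therefore $\mathcal H[\Psi,U]$ is continuous in $(x,D\Psi,D^2\Psi)$ there, with values in $[-\infty,\infty)$. It is finite for $h>0$.

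**Proof of Lemma 2.** We first record the dynamic programming principle. For every admissible strategy and bounded stopping time $\tau$,
$$\mathbb E\Big[\int_\tau^\infty\Theta u\,dt\,\Big|\,\mathcal F_\tau\Big]\le\Theta(\tau)U(X(\tau)),\qquad \mathbb E\Big[\int_0^\tau\Theta u\,dt+\Theta(\tau)U(X(\tau))\Big]\le U(x).\tag{A.4}$$
For the first inequality, condition on the path up to $\tau$. The subsequent noise is an independent copy of the original, and the shifted strategy is almost surely admissible from $X(\tau)$.

For the second, enumerate the rational points of $\mathcal S$ and fix an $\varepsilon$-optimal strategy for each. At $\tau$, select the first point $x_j\le X(\tau)$, componentwise, with $U(x_j)\ge U(X(\tau))-\varepsilon$. It exists by continuity. Follow its strategy, rescaled to the price $P(\tau)$, and hold the surplus passively. The error is at most $2\varepsilon\,\mathbb E\Theta(\tau)$.

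*Part 1.* Use the maximisers at $x_0$ as constant controls, without trading. Stop at time $t$, at the first Poisson event, or on leaving a small ball, whichever comes first. Apply the second inequality in (A.4), replacing $U$ by $\Psi$ if no Poisson event has occurred. Itô's formula, division by $t$, and $t\downarrow0$ give the claim.

*Part 2.* Suppose that $\mathcal H[\Psi,U](x_0)<0$, and add $|x-x_0|^4$ to $\Psi$. By continuity there are a small closed ball $O$ about $x_0$ and $\varepsilon>0$ such that, on $O\cap\mathcal S$,
$$\Psi\ge U,\qquad\mathcal H[\Psi,U]+\bar\rho(U-\Psi)\le-\varepsilon,\qquad b\Psi_w<\Psi_h<a\Psi_w,$$
and $\Psi\ge U+\varepsilon$ on $\partial O\cap\mathcal S$.

Let $T$ be the minimum of $1$ and the first Poisson time. Given an admissible strategy, let $\tau$ be the minimum of $T$ and the exit time from the interior of $O$. If a lump trade crosses $\partial O$, stop it there. If $\tau$ is a Poisson time, omit the trade at $\tau$. Neither change lowers $U(X(\tau))$.

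Trades inside $O$ lower $\Psi$. Itô's formula for $\Theta\Psi(X)$, with $U$ as the payoff at the Poisson time, therefore gives
$$
\begin{aligned}
\mathbb E\Big[\int_0^\tau\Theta u\,dt+\Theta(\tau)U(X(\tau))\Big]
&\le U(x_0)-\varepsilon\,\mathbb E\Big[\int_0^\tau\Theta\,dt+\Theta(\tau)1_{\{\tau<T\}}\Big]\\
&\le U(x_0)-\varepsilon\,\mathbb E\Big[T\inf_{t\le1}\Theta(t)\Big].
\end{aligned}
$$
To justify this, first localise $\int(c+\pi^2+\int q\,dF)\,dt$. The running utility and the payoff at the Poisson time have constant sign, so they pass to the limit by monotone convergence. The terms in $\Psi$ pass by dominated convergence.

The final gap is positive and independent of the strategy. Together with the first inequality in (A.4), this contradicts the definition of $U(x_0)$. ∎

**Proof of Theorem 3.1.** Take $\Psi=h^{1-\gamma}\tilde v(w/h)$, where $\tilde v$ has value $v(z)$ and derivatives $y>0$ and $\Gamma<0$ at $z$. Then $\mathcal H[\Psi,U](z,1)$ equals
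$$
\begin{aligned}
G(z,y,\Gamma)=\sup_{c,\pi,q}\Big\{&u(c,1)-\rho_0v(z)+\Big(r_0z+m_0\pi-c-\varphi\lambda_2\!\int q\,dF\Big)y+\tfrac12\Sigma(z,\pi)\Gamma\\
&+\lambda_1v(z-\eta\pi)+\lambda_2\!\int U(z+q(\ell),1-\ell)F(d\ell)\Big\},
\end{aligned}
$$
where
$$
\begin{gathered}
\Sigma(z,\pi)=(\sigma_S\pi-\sigma_1z)^2+\sigma_2^2z^2,\qquad m_0=m-\gamma\sigma_S\sigma_1,\\
r_0=r-\mu_h+\gamma\sigma_P^2,\qquad \rho_0=\bar\rho-(1-\gamma)(\mu_h-\tfrac12\gamma\sigma_P^2).
\end{gathered}
$$
Condition (A3) says that $m_0\ne\eta\lambda_1$.

As $\Gamma\to-\infty$, $G\to-\infty$ if $z\ne0$. If $z=0$, then $G$ decreases to $G_0(y)$, the supremum restricted to $\pi=0$. The function $G_0$ is strictly decreasing.

The concave function $v$ has a second-order expansion almost everywhere, with $v''<0$ by Lemma 1. Lemma 2(1) gives
$$G(z,v'(z),v''(z))\le0\quad\text{for almost every }z.\tag{A.5}$$

*Step 1: $v$ is $C^1$.* Let $y_0=v'(0+)$. Since $v''$ is locally integrable, there are $z_n\downarrow0$ that satisfy (A.5) and $z_nv''(z_n)\to0$.

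The supremum over $(c,q)$ at $(z_n,v'(z_n))$ is at least that at $(0,y_0)$, because $z_n>0$ and $v'(z_n)\le y_0$. Choosing $\pi=tz_n$ for a fixed real $t$, we obtain for large $n$
$$0\ge G_0(y_0)-Cz_n+m_0tz_nv'(z_n)+\lambda_1\big[v((1-\eta t)z_n)-v(0)\big]+o(z_n),\tag{A.6}$$
with $C$ independent of $t$. Hence $G_0(y_0)\le0$.

Suppose that $v'(z+)<y<v'(z-)$ for some $z$. Parabolas with slope $y$ and any curvature $\Gamma<0$ touch $v$ locally from above. By Lemma 1, their shadow price $(1-\gamma)v(z)/y-z$ lies strictly between $b$ and $a$. Lemma 2(2) gives $G(z,y,\Gamma)\ge0$ for all $\Gamma<0$. This is impossible for $z\ne0$. It is also impossible for $z=0$, since $G_0(y)<G_0(y_0)\le0$. So $v$ is $C^1$.

If $G_0(y_0)=0$, dividing (A.6) by $z_n$ would give $(m_0-\eta\lambda_1)ty_0+\lambda_1y_0\le C$ for every $t$, contrary to (A3). Thus
$$G_0(v'(0))<0.\tag{A.7}$$

*Step 2: the band.* The function $s=f/f'-z$ is continuous, and it is nondecreasing because $f$ is positive, increasing and concave. By (3.3), $s(z)\to b$ as $z\downarrow-b$.

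The tangent function $\Psi_{A(z),s(z)}$ of Lemma 1 has second $w$-derivative
$$\Gamma_*(z)=-\frac{\gamma v'(z)}{z+s(z)}$$
at $(z,1)$. On $\mathcal N=\{z:b<s(z)<a\}$, Lemma 2(2), the inequality $U\le\Psi_{A(z),s(z)}$ and (3.2) give
$$0\le G(z,v',\Gamma_*)\le A(z)s^{-\kappa}(z+s)^{1-\gamma}H\Big(\frac{s}{z+s};A(z)\Big).\tag{A.8}$$
By (A.2), $\mathcal N$ is bounded and stays away from $-b$.

If $s\equiv b$, then $U$ is a multiple of $\psi(w+bh)$. For any $s_0\in(b,a)$, it is then touched from above at $(1,0)$ by some $\Psi_{A,s_0}$. Lemma 2(2) would give $H(0;A)\ge0$, contradicting (A.2).

Hence $\mathcal N=(z_-,z_+)$ with $-b<z_-<z_+<\infty$. Integrating $s=b$ and $s=a$ on the two sides gives (3.4).

*Step 3: $v$ is $C^2$.* For $y=v'(z)$, the maximiser $\pi$ in $G$ satisfies $\Sigma(z,\pi)>0$. This is clear for $z\ne0$. For $z=0$, the derivative of the objective at $\pi=0$ is $(m_0-\eta\lambda_1)v'(0)\ne0$, so $\pi\ne0$.

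It follows that $G(z,v'(z),\cdot)$ is strictly increasing. It is negative near $-\infty$, by (A.7) in the case $z=0$. For $z\in[z_-,z_+]$ it is nonnegative at $\Gamma_*(z)$, by (A.8) and continuity. It therefore has a unique root $\Gamma(z)$, which is continuous on the closed band.

Let $\Phi''=\Gamma$ on $\mathcal N$. If $v-\Phi$ were not convex, a strictly concave parabola would touch it from above at an interior point, contradicting Lemma 2(2). So $v$ is semiconvex as well as concave, and $v'$ is Lipschitz with $v''\ge\Gamma$ almost everywhere. By (A.5), $v''=\Gamma$.

Outside the band, $v''=\Gamma_*$. So (A.5) and (A.8) give $G(z_\pm,v'(z_\pm),\Gamma_*(z_\pm))=0$. Thus $\Gamma(z_\pm)=\Gamma_*(z_\pm)$, and $v$ is $C^2$. Smoothness at $h=0$ follows from (3.4), and (A.5) now holds everywhere.

*Step 4: $v$ is $C^3$ on the band.* The maximisers in $G$ are unique and continuous, so the envelope theorem shows that $G$ is $C^1$. Since $G_\Gamma=\Sigma/2>0$ at $(z,v',v'')$, the implicit function theorem gives $\Gamma\in C^1[z_-,z_+]$. ∎

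**Proof of Theorem 3.2.** Pointwise maximisation over $q(\ell)$ gives (3.5). At $h=1$, the other maximisers satisfy
$$c=(\beta/v')^{1/(\kappa+\gamma)},\qquad m_0v'+\sigma_S(\sigma_S\pi-\sigma_1z)v''=\eta\lambda_1v'(z-\eta\pi).$$
By Theorem 3.1 and the implicit function theorem, all three controls are Lipschitz in $z$ on the band, uniformly in $\ell$.

*Construction.* Between Poisson events, $Z=W/(PK)$ satisfies an autonomous equation with Lipschitz coefficients and the trading term
$$(Z+b)\frac{dM}K-(Z+a)\frac{dL}K .$$
An equation with Lipschitz coefficients, reflected in a compact interval, has a unique strong solution (Tanaka, 1979). Its two regulators determine $dM/K$ and $dL/K$, and $K>0$ then solves a linear equation. Initially, and after each Poisson event, the state lies in $\mathcal S$. If it is outside the band, one trade brings it to the nearer boundary. This defines an admissible strategy, and by (3.4) none of its trades changes $U$.

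*Optimality.* Put $Y=\Theta U(X)$ and $n(z)=u(c(z),1)/v(z)$. The function $n$ is continuous and positive, so $n\ge n_0>0$ on the band. Itô's formula and $\mathcal H[U,U]=0$ give
$$dY=-n(Z)Y\,dt+Y_-\,d\mathcal M,$$
where $\mathcal M$ is a sum of Brownian and compensated Poisson integrals with bounded integrands. Hence $\sup_{t\le T}|Y(t)|\in L^2$ for each $T$, and $\int Y_-\,d\mathcal M$ is a martingale.

Since $Y$ has constant sign, $\mathbb E|Y(t)|\le|U(x)|e^{-n_0t}$. Since $n(Z)Y=\Theta u$, letting $t\to\infty$ shows that the strategy attains $U(x)$.

*Uniqueness.* Mark a second optimal strategy by primes. Strict concavity of $u$ gives $c'=c$ and $K'=K$. Optimality forces equality in (A.4), so $U(X'(t))=U(X(t))$ and $W'=W$. Comparing Brownian parts gives $\pi'=\pi$.

The measures $dL$ and $dM$ are mutually singular, so $J=L'-L=M'-M$ is nondecreasing. By (2.1),
$$\int(q'-q)\big(N_2(dt,d\ell)-\varphi\lambda_2F(d\ell)\,dt\big)=(a-b)P\,dJ .$$
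The jumps show that $q'\ge q$ at loss events, and hence almost everywhere by predictability. The continuous part then forces $q'=q$ and $J=0$. ∎

## Appendix B. Proofs of Theorems 3.3–3.5

**Proof of Theorem 3.3.** Write $Q=\widehat Q^+$, where $\widehat Q(\ell)=\omega(\varphi y,(1-\ell)h)-w$. Then $\widehat Q(0)\le0$, with equality only if $\varphi=1$.

For $\ell<1$, put $\zeta(\ell)=(w+\widehat Q(\ell))/((1-\ell)h)$. Homogeneity gives
$$v'(\zeta(\ell))=\varphi v'(z)(1-\ell)^\gamma .$$
So $\zeta$ is strictly increasing. It exceeds $z_+$ exactly for $\ell>\ell_+$, and it is below $z_-$ exactly for $\ell<\ell_-$. Parts 1 and 2 follow from (3.4).

Differentiating $(1-\gamma)v=(z+s)v'$ gives
$$v''=-\frac{(\gamma+s')v'}{z+s}.\tag{B.1}$$
Also $U_{wh}(z,1)=-\gamma v'-zv''$. Therefore
$$\widehat Q'(\ell)=h\,\frac{U_{wh}}{U_{ww}}(\zeta,1)=h\Big[s(\zeta)-\frac{(\zeta+s(\zeta))\,s'(\zeta)}{\gamma+s'(\zeta)}\Big]\le h\,s(\zeta)\le ah.\tag{B.2}$$
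This proves Part 3.

The value after settlement is Lipschitz in $\ell$, with derivative $U_wQ'-hU_h$ almost everywhere. This is nonpositive on $\{Q>0\}$ by (B.2). It is nonpositive almost everywhere on $\{Q=0\}$, where $Q'=0$.

Finally, $\ell_+>0$ unless $\varphi=1$ and $z=z_+$, and $\widehat Q'<ah$ on $(0,\ell_+)$. Integration completes Part 4. ∎

**Proof of Theorem 3.4.** Since $Q$ is continuous and $F$ has full support, a straight deductible must agree with $Q$ on all of $[0,1]$.

Suppose that $Q\not\equiv0$, and let $\ell_0=\inf\{\ell:Q(\ell)>0\}<1$. Then $\widehat Q(\ell_0)=0$, so $\zeta(\ell_0)=z/(1-\ell_0)$.

A non-zero straight deductible is positive near $1$, so its slope must be $ah$. By (B.2), $\widehat Q'=ah$ exactly on $[\ell_+,1]$. Hence $Q$ is a straight deductible if and only if $\ell_0\ge\ell_+$, that is,
$$\frac z{1-\ell_0}\ge z_+ .\tag{B.3}$$
In that case $Q=(ah\ell-D_a)^+$. This formula also holds if $Q\equiv0$, since then $D_a\ge ah$.

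If $w\le0$, then $Q(1)\ge\omega(\varphi y,0)>0$, so criterion (B.3) applies. For $z<0$, it holds only if $z=z_+$ and $\ell_0=0$, and $\ell_0=0$ requires $\varphi=1$. Conversely, $z=z_+$ and $\varphi=1$ give $\ell_+=0$. For $z=0$, it holds exactly when $z_+=0$.

If $w>0$, a loss $\ell<1$ is insured exactly when $U_w(w,(1-\ell)h)>\varphi y$, that is,
$$g\Big(\frac z{1-\ell}\Big)>\varphi g(z).\tag{B.4}$$
So (3.6) holds exactly when $Q\equiv0$ or (B.3) holds. ∎

**Proof of Theorem 3.5, Part 1.** Euler's identity $hU_{wh}=-\gamma U_w-wU_{ww}$ gives $U_{wh}<0$ for $w\le0$. By homogeneity, it remains to show that $\xi(h)=U_w(1,h)$ is strictly decreasing. We use a maximum principle at two points.

By (3.4), $\xi'(h)<0$ near $h=0$ and whenever $1/h\notin(z_-,z_+)$. Also $\xi'(h)<0$ for large $h$, because $U_{wh}(0,1)<0$.

Suppose that $\xi$ is not strictly decreasing. Then the supremum of $\xi(h_1)/\xi(h_2)$ over $h_2\le h_1$ is attained at some pair $0<h_2<h_1<\infty$. At this pair,
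$$\xi(h_1)\ge\xi(h_2),\qquad \xi'(h_1)=\xi'(h_2)=0,\qquad \xi''(h_1)\le0\le\xi''(h_2).$$
In particular, both states $(1,h_i)$ lie inside the band. Define
$$Y_i(x,t)=\frac{U_w(x,th_i)}{\xi(h_i)},\qquad 0\le t\le1 .$$
Then
$$Y_1(x,t)\le Y_2(x,t)\quad\text{whenever }(x,th_2)\in\mathcal S.\tag{B.5}$$
For $x>0$ this follows from the maximality of the pair and homogeneity. For $x\le0$ it follows from $U_{wh}<0$.

Let $(c_i,\pi_i,q_i)$ be the optimal controls at $(1,h_i)$. With these controls frozen, the expression in braces in $\mathcal H[U,U](w,h_i)$ has a maximum at $w=1$, so its $w$-derivative vanishes. At $(1,h_i)$, homogeneity and $\xi'=0$ give
$$
\begin{gathered}
U_{ww}=-\gamma\xi,\qquad U_{wh}=0,\qquad U_{www}=\gamma(\gamma+1)\xi+h^2\xi'',\\
U_{wwh}=-h\xi'',\qquad U_{whh}=\xi'' .
\end{gathered}
$$
Dividing the vanishing derivative by $\xi(h_i)$ yields
$$
\begin{aligned}
\bar\rho-(1-\gamma)r={}&\gamma c_i+\tfrac12\Sigma(1,\pi_i)\frac{h_i^2\xi''(h_i)}{\xi(h_i)}\\
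&+\lambda_2\!\int\big[\gamma\varphi q_i(\ell)+Y_i(1+q_i(\ell),1-\ell)\big]F(d\ell)+E_i,
\end{aligned}\tag{B.6}
$$
where
$$E_i=-\gamma m\pi_i+\tfrac12\gamma(\gamma+1)\sigma_S^2\pi_i^2+\lambda_1Y_i(1-\eta\pi_i,1).$$
We compare the four terms on the right of (B.6) for $i=1$ and $i=2$.

*Consumption.* We have $c_i=(\beta h_i^\kappa/\xi(h_i))^{1/(\kappa+\gamma)}$ and $\kappa<0$, so $c_1<c_2$.

*Diffusion.* The second term is nonpositive for $i=1$ and nonnegative for $i=2$.

*Insurance.* The number $q_i(\ell)$ is the least $q\ge0$ with $Y_i(1+q,1-\ell)\le\varphi$. So (B.5) gives $q_1\le q_2$. Moreover,
$$Y_i(1+q_i(\ell),1-\ell)=\min\{\varphi,Y_i(1,1-\ell)\},$$
which is also no larger for $i=1$.

*Stock.* The first-order condition is
$$m-\gamma\sigma_S^2\pi_i=\eta\lambda_1Y_i(1-\eta\pi_i,1).\tag{B.7}$$
If $\eta=0$, then $E_1=E_2$. Let $\eta>0$. The left side of (B.7) decreases in $\pi$, while the right side is positive and increases. Thus (B.5) and (3.7) give
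$$\pi_2\le\pi_1<\frac m{\gamma\sigma_S^2}\le\frac1\eta .$$
Eliminating $Y_i$ by (B.7), we find $E_i=E(\pi_i)$, where
$$E(\pi)=-\gamma m\pi+\tfrac12\gamma(\gamma+1)\sigma_S^2\pi^2+\frac{m-\gamma\sigma_S^2\pi}\eta .$$
For $\pi\le\pi_1$,
$$E'(\pi)=-\gamma(m-\gamma\sigma_S^2\pi)-\frac{\gamma\sigma_S^2}{\eta}(1-\eta\pi)<0 .$$
Hence $E_1\le E_2$.

The right side of (B.6) is therefore strictly smaller for $i=1$ than for $i=2$, while the left side is the same. This contradiction shows that $U_w$ is strictly decreasing in $h$. So $\widehat Q$ is strictly increasing, and (B.2) gives the upper bound on its increments. ∎

**Proof of Theorem 3.5, Part 2.** First let $\varphi=1$, and suppose that $g$ is nondecreasing. Then $U_w(w,h)\le U_w(w,0)$ for $w>0$. Integrate over $w\in(0,1)$ and use Lemma 1 with $s=b$ and $s=a$:
$$U(1,h)\le U(0,h)+U(1,0)\le\frac{\alpha_v}{1-\gamma}\big[b^{-\kappa}(bh)^{1-\gamma}+a^{-\kappa}\big].$$
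The strategy with $c=W$, $\pi=q=0$ and no trades gives $U(1,h)\ge\varepsilon h^\kappa$, where $\varepsilon>0$ does not depend on $a$ or $b$. Taking $h=(ab)^{-1/2}$, we obtain
$$\varepsilon\le\frac{\alpha_v}{1-\gamma}\big[(b/a)^{\beta(1-\gamma)/2}+(b/a)^{\kappa/2}\big].$$
This is false for large $a/b$, so for such spreads $g$ is not nondecreasing.

Since $g(0+)=0$, we can choose $z_2$ with $g(z_2)<\max_{(0,z_2]}g$ and let $z_1$ be the smallest maximiser. Then $g'(z_1)=0$, so $z_1\in(z_-,z_+)$ by (3.4). For $z$ slightly below $z_1$,
$$z<z_1<z_2,\qquad b<s(z)<a,\qquad g(z_2)<g(z)<g(z_1).\tag{B.8}$$
By (B.4), in state $z$ the losses near $1-z/z_1$ are insured, and the larger losses near $1-z/z_2$ are not.

For $\varphi>1$, condition (A1) still holds by (A.1), since $R$ is nonincreasing in $\varphi$. Follow the strategy that is optimal at $\varphi=1$, and pay the extra premium out of perishable consumption. The ratio $\int q\,dF/c$ is bounded on the band, so the relative loss of utility is $O(\varphi-1)$. Thus the value functions converge as $\varphi\downarrow1$. Being concave and $C^1$, they converge together with their first derivatives. So (B.8) persists, with $\varphi g(z)$ in place of $g(z)$. ∎

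## Appendix C. Proof of Theorem 3.6

We argue along an arbitrary sequence $(a,b,\varphi)\to(1,1,\varphi_0)$, and suppress the index.

*Step 1: the band shrinks to a point.* The constant in (3.3) can be chosen uniformly. For the lower bound, compare with a fixed wider spread and higher loading. For the upper bound, apply the proof of Lemma 1 at a fixed lower loading, or at $\varphi=1$ if $\varphi_0=1$.

Along a subsequence, therefore, $C_a\to A\in(0,\infty)$. By (A.3),
$$U(w,h)=C_a\psi(w+h)+O(\theta),\tag{C.1}$$
uniformly on compact subsets of $\{h\ge0,\ w+h>0\}$. By concavity, $v'\to A(z+1)^{-\gamma}$ locally uniformly.

Fix $z_0>-1$. The mean value theorem gives points tending to $z_0$ at which $v''\to-\gamma A(z_0+1)^{-\gamma-1}$. Passing to the limit in $\mathcal H[U,U]\le0$ with fixed controls shows that $H(1/(z_0+1);A)\le0$ at the loading $\varphi_0$.

By (A.8) and (A.2), the bands stay in a compact subset of $(-1,\infty)$. On them $A(z)=C_a+O(\theta)$, by (C.1). So (A.8) shows that every limit point $\bar z$ of $z_\pm$ satisfies $H(1/(\bar z+1);A)\ge0$.

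These two inequalities force $A=\alpha_v$ and $\bar z=z_*:=1/\alpha_k-1$. Hence $C_a\to\alpha_v$ and $z_\pm\to z_*$ along the whole sequence.

*Step 2: an equation for the shadow price.* Write $\alpha=1/(z+1)$ and $\widetilde H(\alpha)=H(\alpha;C_a)$, at the current loading.

The second inequality in (A.8) is an equality up to $O(\theta)$. Indeed, the maximisers in (3.2) have jump destinations in a fixed compact set on which (C.1) applies, and they can be used as controls in $G$. Since $H$ is locally Lipschitz in $(\alpha,A)$,
$$G(z,v',\Gamma_*)=C_a(z+1)^{1-\gamma}\widetilde H(\alpha)+O(\theta),\tag{C.2}$$
uniformly on the band.

By (C.1) and concavity in the controls, the functions $G(z,v'(z),\cdot)$ and their maximisers converge to their frictionless counterparts at $z_*$. The convergence is locally uniform in $\Gamma<0$ and uniform over the band. The limit function is strictly increasing, as in Step 3 of the proof of Theorem 3.1. By (C.2), it vanishes at the limit of $\Gamma_*$.

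Since $G(z,v',v'')=0$, it follows that $v''-\Gamma_*\to0$ uniformly. By (B.1), $\Gamma_*-v''=s'v'/(z+s)$, so $s'\to0$ uniformly on the band.

Now apply the mean value theorem in $\Gamma$. The derivative $G_\Gamma$ tends to $\Sigma_*/2$, where
$$\Sigma_*=\Sigma(z_*,\alpha_\pi/\alpha_k)=\sigma_\alpha^2/\alpha_k^4 .$$
Equation (C.2) becomes
$$\Big(\tfrac12\alpha_k^2\Sigma_*+o(1)\Big)s'(z)=\widetilde H(\alpha)+O(\theta).\tag{C.3}$$

*Step 3: Parts 1 and 2.* If $\alpha_k>1$, then eventually $z_+<0$, and Theorem 3.4(1) gives Part 2.

If $\alpha_k<1$, then eventually $z_->0$. By (B.1), uniformly on the band,
$$(\log g)'=\frac\gamma z-\frac{\gamma+s'}{z+s}\longrightarrow\frac{\gamma\alpha_k^2}{1-\alpha_k}>0 .\tag{C.4}$$
So criterion (3.6) reduces to $g(z_+)\le\varphi g(z)$, and it is most restrictive at $z=z_-$. Since $g(z_+)/g(z_-)\to1$, Part 1 follows.

*Step 4: Part 3.* Let $\varphi_0=1$. Put $\alpha_\pm=1/(z_\pm+1)$ and $\Delta=\alpha_--\alpha_+$.

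The function $\widetilde H'$ is Lipschitz near $\alpha_k$. The insurance term contributes, almost everywhere,
$$-\gamma\lambda_2\int\ell^2(1-\ell\alpha)^{-\gamma-1}1_{\{\ell\alpha<1-\varphi^{-1/\gamma}\}}F(d\ell)$$
to $\widetilde H''$, and this tends to zero uniformly. Differentiating the consumption term in (A.1) twice gives, in the limit, the first term of $-\Lambda$. Differentiating the remaining terms twice, using the first-order condition for $\pi$, gives the other two. Thus $\widetilde H''=-\Lambda+o(1)$ uniformly almost everywhere on $[\alpha_+,\alpha_-]$.

Since $v$ is $C^2$, we have $s'(z_\pm)=0$. By (C.3), $\widetilde H(\alpha_\pm)=O(\theta)$, and hence
$$\widetilde H(\alpha)=\Big(\frac\Lambda2+o(1)\Big)(\alpha-\alpha_+)(\alpha_--\alpha)+O(\theta).$$

Integrate (C.3) over the band, using $\int s'\,dz=\theta$ and $|dz|=|d\alpha|/\alpha^2$. This gives
$$\theta=(1+o(1))\frac{\Lambda\Delta^3}{6\sigma_\alpha^2}+O(\theta\Delta).$$
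As $\Delta\to0$, we conclude that $\Delta\sim(6\sigma_\alpha^2\theta/\Lambda)^{1/3}$.

Finally, $z_+-z_-\sim\Delta/\alpha_k^2$, so (C.4) yields
$$\frac{g(z_+)}{g(z_-)}-1\sim\frac{\gamma\Delta}{1-\alpha_k}\sim\chi\,\theta^{1/3}.$$
The criterion in Step 3 and the continuity of $g$ now give both assertions of Part 3. ∎
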